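# Likelihood fits and sPlots with many species: two sharp thresholds

Claude

*Autonomous unpublished manuscript*

*Abstract. An extended Likelihood fit determines the yields of $K$ species of known shapes from about $n$ events, and the sPlot technique uses this fit to unfold a control variable. The paper determines how large $K$ may be. The yields are left free in sign, and the shapes are restricted only by requiring the leverage of an event to be $O(K/n)$. The usual errors and profile Likelihood intervals, for any linear combination of yields, are then asymptotically exact when $K=o(n^{3/4})$. This goes well beyond the $n^{1/2}$ limit of general Likelihood theory, and it can fail when $K$ is of order $n^{3/4}$. An sPlot bin carrying a fixed share of the variance is correctly centred when $K=o(n^{1/2})$, and can be displaced when $K$ is of order $n^{1/2}$. A closed-form correction of the sWeights keeps both normalization rules and removes the displacement for $K\le n^{3/4-\delta}$, for any $\delta>0$.*

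**Contents.** 1 Introduction. 2 Basics and definitions. 3 First step: the yields. 4 The sPlot with many species. 5 Conclusion.

## 1 Introduction

The sPlot technique of Pivk and Le Diberder [1] rests on two premises. The first is that the fit of a discriminating variable returns the yields with correct errors. The second is that histograms weighted with the output of this fit are centred on the true distributions of a control variable.

For a few species and many events both premises hold. The question is harder when the number $K$ of species is large. This happens when a sample is split into many categories, when a spectrum is unfolded in many bins, or when a background is expanded on many templates. General Likelihood theory gives no guarantee once $K$ reaches the square root of the number $n$ of events.

This paper determines how far each premise holds. The shapes are known, and they enter the hypotheses through a single number, the leverage $h$ defined below. They may overlap in any way and may be nearly collinear. When $h=O(K/n)$, and for bins carrying a fixed share of the variance, the outcome is the following.

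| Quantity | Valid for | Can fail at |
|---|---|---|
| Yields, errors and profile Likelihood | $K=o(n^{3/4})$ | $K\asymp n^{3/4}$ |
| sPlot bins | $K=o(n^{1/2})$ | $K\asymp n^{1/2}$ |
| sPlot bins with corrected weights | $K\le n^{3/4-\delta}$ | $K\asymp n^{3/4}$ |

Two effects bias such a fit. Each event pulls the fitted intensity towards itself, and the fitted intensity, which fluctuates, appears in a denominator. These effects cancel in the yields. In an sPlot the denominator appears twice, and the cancellation is lost.

Section 2 gives the definitions and discusses earlier work. Section 3 treats the yields. Section 4 treats the sPlot and its correction, and ends with examples showing that both thresholds are sharp.

## 2 Basics and definitions

### 2.1 Likelihood method

Let $f=(f_1,\dots,f_K)^T$ be linearly independent known PDFs of a discriminating variable $y$, on any measure space. The events $y_e$ form a Poisson process of intensity $p=N\cdot f$, where $N$ is the vector of true yields, and $n=\sum_iN_i$. One assumes that $p>0$ wherever $f\ne0$ and that $f/p$ is bounded. This is automatic if all $N_i>0$.

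The fitted yields $\hat N$ maximize
$$\mathcal L(\theta)=\sum_e\ln\big(\theta\cdot f(y_e)\big)-\sum_i\theta_i \tag{1}$$
over all real $\theta$ for which the logarithms are defined. This is the maximum for which the sum rules of [1] hold. Put $\hat p=\hat N\cdot f$.

The quantity of interest is $\alpha\cdot N$, for a nonrandom vector $\alpha\ne0$. It can be one yield, or the yield of several merged species. The covariance matrix of the fit and the sWeights are given by
$$V^{-1}=\sum_e\frac{f(y_e)f(y_e)^T}{\hat p(y_e)^2},\qquad w_e=\frac{\alpha^TVf(y_e)}{\hat p(y_e)}. \tag{2}$$
Their ideal counterparts, which use the true yields, are
$$\bar V^{-1}=\int\frac{ff^T}{p}\,dy,\qquad \bar w=\frac{\alpha^T\bar Vf}{p},\qquad \bar\sigma^2=\alpha^T\bar V\alpha. \tag{3}$$
The sum $\sum_e\bar w(y_e)$ has mean $\alpha\cdot N$ and variance $\bar\sigma^2$. Finally, define
$$\kappa(y,y')=\frac{f(y)^T\bar Vf(y')}{p(y)p(y')},\qquad h=\operatorname*{ess\,sup}_y\kappa(y,y). \tag{4}$$

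The *leverage* $h$ is the largest nominal relative variance of the fitted intensity. It depends only on $p$ and on the linear span of the shapes. Since $\int\kappa(y,y)p\,dy=K$, one has $h\ge K/n$.

A sequence of models is called *balanced* if $h=O(K/n)$. For example, it is balanced if the shapes span the trigonometric polynomials of a given degree and $p/n$ is bounded above and away from zero.

### 2.2 Earlier work

For fixed $K$, the asymptotic covariance of sWeighted estimates is derived in [2, 3], and a statistical account is given in [4]. In [3], estimating related weights from the data is expected to produce a negligible bias, of relative order $1/n$.

For growing $K$, Portnoy [5] proved asymptotic normality in exponential families when $K^2/n\to0$. He also showed that this condition can be necessary for a single coordinate. Eq. (1) has the form of the dual problem of empirical likelihood, for which the results of [6, 7] also stay within $K=o(n^{1/2})$.

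At fixed $K$, the absence of first-order bias in a linear model follows from the formula of Cox and Snell [8]. Newey and Smith [9] found the related advantage of empirical likelihood. The exponent $3/4$ occurs in Sartori's work [10] on *modified* profile Likelihoods, for nuisance parameters attached to independent strata. There one can expand stratum by stratum. Here no such structure is assumed, and the Likelihood is not modified.

The proofs study the effect of adding one event. Leave-one-out arguments and Poincaré inequalities have been used in this way for high-dimensional regression [11, 12]. The correction of Section 4 is a second-order form of the jackknife, which is used against the bias from many regressors in [13].

## 3 First step: the yields

Define the ideal pull, the pull of the fit, and the signed root of the profile Likelihood ratio:
$$T_0=\frac{\sum_e\bar w(y_e)-\alpha\cdot N}{\bar\sigma},\qquad T_{\rm W}=\frac{\alpha\cdot(\hat N-N)}{\sqrt{\alpha^TV\alpha}},$$
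$$T_{\rm LR}=\operatorname{sign}(T_{\rm W})\Big[2\mathcal L(\hat N)-2\sup_{\alpha\cdot\theta=\alpha\cdot N}\mathcal L(\theta)\Big]^{1/2}.$$
The last two may be given any value when the fit has no unique maximum.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<\gamma<1/2$ and $q\ge1$, and suppose that $Kh^3\le c$. For every $\alpha$, with probability at least $1-Ch^q$, the fit has a unique maximum and*
$$|T_{\rm W}-T_0|+|T_{\rm LR}-T_0|\le C\big(\sqrt{Kh^3}+h^\gamma\big). \tag{5}$$
*Consequently, for $T=T_{\rm W}$ or $T_{\rm LR}$, with $\Phi$ the standard normal distribution function,*
$$\sup_z|\mathbb P(T\le z)-\Phi(z)|\le C\big(\sqrt{Kh^3}+h^\gamma\big). \tag{6}$$
*The constant $C$ depends only on $\gamma$ and $q$. For balanced models the bound tends to zero when $K=o(n^{3/4})$.*

Three remarks follow from the theorem and its proof.

- Since $q$ is arbitrary and $K\le h^{-3}$, Eq. (5) holds for all $K$ yields simultaneously.
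- If $N_i\ge h^{-\delta}\bar V_{ii}^{1/2}$ for all $i$ and some fixed $\delta>0$, all fitted yields are positive with high probability. The fit with nonnegative yields is then covered too.
- The shapes need not be correct. Suppose that the true intensity is $p^*$ and that $N$ solves $\int p^*f_i/p\,dy=1$ for all $i$. The proof applies unchanged with $\bar V^{-1}=\int p^*ff^T/p^2\,dy$.

### 3.1 Reduced form and tools

Put $g=\bar V^{1/2}f/p$ and $a=\bar V^{1/2}\alpha/\bar\sigma$, so that $|a|=1$. The vectors $g_e$ form a Poisson process whose finite intensity $\mu$ satisfies
$$\int gg^Td\mu=I,\qquad |g|^2\le h,\qquad\int|g|^2d\mu=K. \tag{7}$$
Write $\mathbb G\phi=\sum_e\phi(g_e)-\int\phi\,d\mu$, and set $Z=\mathbb Gg$ and $\Delta=\mathbb G(gg^T)$. Then $T_0=a\cdot Z$. With $\theta=N+\bar V^{1/2}t$ and $u_e=t\cdot g_e$, the gradient of $\mathcal L$ in $t$ is
$$Z-\sum_e\frac{u_e}{1+u_e}\,g_e .$$

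The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_r$ and $\|\cdot\|_\mu$ are the operator, Frobenius, $L^r(\mathbb P)$ and $L^2(\mu)$ norms. Constants in $\lesssim$ depend only on the exponents involved.

The notation $X\prec x$ means that $\|X\|_r\le C_{r,\delta}h^{-\delta}x$ for all $r$ and all $\delta>0$. Such bounds can be multiplied, and they imply $|X|\le h^{-\delta}x$ outside a probability $O(h^q)$, for every $q$. Since $K\le h^{-3}$, a bound $\mathbb E|X|^r\lesssim (K/h)\,x^r$ for all large $r$ implies $X\prec x$.

By Eq. (7), $\|Xg\|_\mu=\|X\|_F$ for a fixed matrix $X$. For scalar or vector $\phi$, Bessel's inequality reads
$$\Big\|\int\phi\,g^Td\mu\Big\|_F\le\|\phi\|_\mu . \tag{8}$$

For a function $F$ of the sample, let $F_g^+$ be its value after adding an event $g$. Put $D_gF=F^+_g-F$ and $\Gamma_F=\int D_gF\,(D_gF)^Td\mu$. The Mecke formula and the Poincaré inequality [14, Theorems 4.1 and 18.7] give
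$$\mathbb E\sum_eF(g_e)=\int\mathbb E\,[F(g)]^+_g\,d\mu,\qquad \mathbb E[F\,\mathbb G\phi]=\int\phi\,\mathbb ED_gF\,d\mu, \tag{9}$$
$$\operatorname{Cov}F\preceq\mathbb E\,\Gamma_F . \tag{10}$$
For scalar $F\in L^r$ with $r\ge4$, it follows that
$$\mathbb E|F-\mathbb EF|^r\lesssim\mathbb E\,\Gamma_F^{r/2}+\mathbb E\int|D_gF|^rd\mu . \tag{11}$$
Indeed, for centred $F$, Eq. (10) applied to $|F|^{r/2}$ gives
$$\mathbb E|F|^r\le\|F\|_{r/2}^r+C\,\mathbb E\Big[|F|^{r-2}\Gamma_F+\int|D_gF|^rd\mu\Big].$$
One concludes by Young's inequality and by interpolating $L^{r/2}$ between $L^2$ and $L^r$.

Rosenthal's inequality in a Euclidean space of any dimension [15] and the matrix Bernstein inequality [16] pass from binomial to Poisson sums by a limit. For $0\le\pi(g)\le1$ they read
$$\big\||\mathbb G\phi|\big\|_r\lesssim\|\phi\|_\mu+\sup|\phi|,\qquad \mathbb P\big(\|\mathbb G(\pi gg^T)\|\ge x\big)\le2Ke^{-x^2/[2h(1+x/3)]}. \tag{12}$$
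Hence $\|a\cdot Z\|_r\lesssim1$, $\||Z|\|_r\lesssim\sqrt K$ and $\|\Delta\|\prec\sqrt h$. Since $D_g|Z|^2=2g\cdot Z+|g|^2$, Eq. (11) also gives $\||Z|^2-K\|_r\lesssim\sqrt K$. Therefore the event
$$\Omega=\{\|\Delta\|\le1/2,\ |Z|^2\le2K+1/h\}$$
fails with probability $O(h^q)$, for every $q$. On $\Omega$ one has $\sum_e(x\cdot g_e)^2\asymp|x|^2$ and $|\sum_ec_eg_e|^2\lesssim\sum_ec_e^2$.

### 3.2 Adding one event

One first studies an auxiliary fit which always exists. Fix a smooth function $\psi$ equal to $u/(1+u)$ for $|u|\le1/4$, with $1/2\le\psi'\le2$ and with bounded derivatives of orders two to four. From now on, $t$ denotes the unique solution of
$$h^4t+\sum_e\psi(u_e)g_e=Z,\qquad u_e=t\cdot g_e . \tag{13}$$
Put
$$H=h^4I+\sum_e\psi'(u_e)g_eg_e^T,\qquad b=\mathbb Et,\qquad s=t-Z,$$
$$d_g=D_gt,\qquad u_g=g\cdot t,\qquad u_g^+=g\cdot t_g^+ .$$

On $\Omega$ one has $\|H^{-1}\|\le4$ and $|t|\le4|Z|$. Subtract Eq. (13) from the same equation with $g$ added. Taking the scalar product with $d_g$ gives the first relation below, and Taylor's formula gives the second:
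$$|d_g|\lesssim|g|(1+|u_g|),\qquad Hd_g=g\big(1-\psi(u_g^+)\big)-R_g . \tag{14}$$
Here $R_g=\sum_e\omega_e(g_e\cdot d_g)g_e$, with $\sum_e\omega_e^2\lesssim|d_g|^2$. Any vector of this form satisfies, for any set $E$ of values of $g$,
$$|R_g|\lesssim\sqrt h\,|d_g|^2,\qquad\Big\|\int_ER_gR_g^Td\mu\Big\|\lesssim h\,\|\Gamma_t\|\sup_{g\in E}|d_g|^2 . \tag{15}$$
The first bound uses $|g_e\cdot d_g|\le\sqrt h|d_g|$. For the second, Cauchy–Schwarz gives
$$(x\cdot R_g)^2\lesssim|d_g|^2\sum_e(x\cdot g_e)^2(g_e\cdot d_g)^2,$$
and $\int(g_e\cdot d_g)^2d\mu\le h\|\Gamma_t\|$. No factor $K$ appears.

Outside $\Omega$ one still has $\|H^{-1}\|\le h^{-4}$ and $|t|\le h^{-4}|Z|$. The estimates then hold with the same powers of $|g|$ and an extra factor polynomial in $h^{-1}$, $|Z|$ and $\|\Delta\|$. By Cauchy–Schwarz, the complement of $\Omega$ affects none of the moment bounds below, and it is not mentioned again.

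A vector function $k=k(g)$ is called *admissible* if $|k|\le|g|$ and $\int kk^Td\mu\preceq I$. This Section needs only $k=g$. Section 4 uses another choice.

**Lemma 1.** *Suppose that $|b|\le1$. For every $r$, the quantities $x\cdot t$ (with $|x|=1$), $|d_g|/|g|$, $\|\Gamma_t\|$ and $h^{-2}\|\int R_gR_g^Td\mu\|$ are bounded in $L^r$ by a constant depending only on $r$. For admissible $k$ and any fixed Lipschitz function $\chi$,*
$$\max_e|k_e\cdot t|\prec\sqrt h,\qquad\Big\|\int(k\cdot t_g^+)^2gg^Td\mu\Big\|\prec h, \tag{16}$$
$$\big\|\,|g|\,\mathbb E[\chi(u_g^+)\,k\cdot t_g^+]\,\big\|_\mu^2\lesssim Kh^2+h . \tag{17}$$

*Proof.* On $\Omega$, Eq. (14) gives $h\sup_g|d_g|^2\lesssim h^2+Kh^3$. Bound $\Gamma_t$ by Eqs. (14) and (15). For $c$ small, the term containing $\|\Gamma_t\|$ is absorbed on the left, and
$$\|\Gamma_t\|\lesssim1+\Big\|\int u_g^2\,gg^Td\mu\Big\|\le1+\Big(\int|g|^2|u_g|^rd\mu\Big)^{2/r}. \tag{18}$$
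The last step is Jensen's inequality for the probability measures $(x\cdot g)^2d\mu$, $|x|=1$.

Let $m_r=\sup_{|x|=1}\|x\cdot t\|_r$, which is finite. Eqs. (11), (14) and (18) give, for $r\ge8$,
$$m_r^r\lesssim1+Kh^{r/2-1}+Kh^{r/2}m_r^r\lesssim1+h\,m_r^r .$$
Thus $m_r\lesssim1$ when $h$ is below a constant depending on $r$. For larger $h$ this follows from $|t|\le h^{-4}|Z|$. The bounds on $d_g$ and $\Gamma_t$ follow.

For $R_g$, use Eq. (15) with $E=\{|u_g|\le1\}$. The remaining values of $g$ contribute at most $C\int|g|^2|u_g|^{10}d\mu$, whose $L^r$ norm is $\lesssim Kh^5\le h^2$.

One now has $\|k\cdot t^+_g\|_r\lesssim|g|$. By Eq. (9), $\mathbb E\sum_e|k_e\cdot t|^r\lesssim Kh^{r/2-1}$. This and the Jensen step of Eq. (18) prove Eq. (16). Finally, the expectation in Eq. (17) equals $\chi(0)\,k\cdot b+O(|g|^2)$, and $\|k\cdot b\|_\mu\le1$. ∎

In particular $\|H-I\|\prec\sqrt h$. The nonlinear part $s$ of the fit may have length of order $\sqrt{Kh}$, which diverges beyond $K\asymp\sqrt n$. The next lemma shows that it nevertheless fluctuates little in any fixed direction.

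**Lemma 2.** *Suppose that $|b|\le1$. Then $\|\Gamma_s\|\prec h$, and $x\cdot(s-b)\prec\sqrt h$ for $|x|\le1$. Moreover*
$$\mathbb E\|\Gamma_s\|_F^2\lesssim Kh^2,\qquad\mathbb E\operatorname{tr}\Gamma_s\lesssim Kh,\qquad\|\mathbb ED_gs\|_\mu^2\lesssim Kh^2+h. \tag{19}$$

*Proof.* Write $H-I=h^4I+\Delta+X$, with $X=\sum_e(\psi'(u_e)-1)g_eg_e^T$. The fourth moment of a Poisson sum gives
$$\mathbb E\operatorname{tr}\Delta^4=\int|g|^8d\mu+\iint\big[2|g|^2|g'|^2(g\cdot g')^2+(g\cdot g')^4\big]d\mu\,d\mu'\le4Kh^2 .$$
Jensen's inequality, applied to each eigenvalue, gives $\operatorname{tr}X^4\lesssim\sum_eu_e^4|g_e|^2$. By Eq. (9) this has mean $\lesssim Kh^2$. Hence
$$\mathbb E\operatorname{tr}(H^{\pm1}-I)^4\lesssim Kh^2,\qquad\mathbb E\|H^{-1}-I\|_F^2\lesssim Kh . \tag{20}$$

Eq. (14) can be rewritten as
$$D_gs=(H^{-1}-I)g-H^{-1}g\,\psi(u_g^+)-H^{-1}R_g, \tag{21}$$
so that
$$\Gamma_s\preceq3(H^{-1}-I)^2+3H^{-1}\Big[\int\psi(u_g^+)^2gg^Td\mu+\int R_gR_g^Td\mu\Big]H^{-1}.$$
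Lemma 1 gives $\|\Gamma_s\|\prec h$. Since $\mathbb E\int|D_gs|^rd\mu\lesssim Kh^{r/2-1}$, Eq. (11) gives the bound on $x\cdot(s-b)$.

The three terms above have mean squared Frobenius norms $\lesssim Kh^2$, by Eq. (20), Eq. (8) and Lemma 1 respectively. The bound on the trace follows from $\operatorname{tr}\Gamma_s\le\sqrt K\|\Gamma_s\|_F$.

For the last bound of Eq. (19), take the mean of each term of Eq. (21).

1. The first term has norm $\|\mathbb EH^{-1}-I\|_F$. Use $H^{-1}-I=-(H-I)+(H-I)H^{-1}(H-I)$. The quadratic part is bounded by Eq. (20). The linear part is $\mathbb EH-I=h^4I+\int(\mathbb E\psi'(u_g^+)-1)gg^Td\mu$. It is bounded by Eqs. (8) and (17), with $\chi(u)=(\psi'(u)-1)/u$.
2. In the second term, $g\,\mathbb E\psi(u_g^+)$ is bounded by Eq. (17), with $\chi(u)=\psi(u)/u$. The rest has squared norm $\lesssim h\,\mathbb E\|H^{-1}-I\|_F^2\lesssim Kh^2$.
3. The third term has mean $O(\sqrt h|g|^2)$, hence squared norm $\lesssim Kh^2$. ∎

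### 3.3 The cancellation

Put $\varepsilon=\sqrt{Kh^3}+\sqrt h$. For functions of $g$, write $\approx$ for equality up to $O(\varepsilon)$ in the norm $\|\cdot\|_\mu$. For instance, $|g|^4\approx0$ and $\sqrt h|g|^3\approx0$.

**Lemma 3.** *Suppose that $|b|\le1$ and that $k$ is admissible. Then*
$$\mathbb E[k\cdot t_g^+]\approx k\cdot b+k\cdot g,\qquad\mathbb E[(k\cdot t_g^+)\,u_g^+]\approx k\cdot g,\qquad\mathbb E[(k\cdot t_g^+)(u_g^+)^2]\approx0 .$$

*Proof.* One has $t^+_g=t+g+D_gs$. The first relation follows from $\|k\cdot\mathbb ED_gs\|_\mu\le\sqrt h\|\mathbb ED_gs\|_\mu$ and Eq. (19).

For the second, expand $t^+_g=t+d_g$. The term quadratic in $d_g$ has mean $O(|g|^4)$. One cross term is
$$\mathbb E[(k\cdot t)(g\cdot d_g)]=|g|^2\,k\cdot b+O\big(|g|^2\,\||D_gs|\|_2\big).$$
Its norm is $\lesssim h+h(\mathbb E\operatorname{tr}\Gamma_s)^{1/2}\lesssim\varepsilon$, and the other cross term is bounded in the same way. There remains $k^T\mathbb E[tt^T]g$, where
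$$\mathbb E[tt^T]-I=\mathbb E[sZ^T]+\mathbb E[Zs^T]+\operatorname{Cov}s+bb^T .$$
By Eqs. (8) and (9), $\|\mathbb E[sZ^T]\|_F\le\|\mathbb ED_gs\|_\mu$. By Eq. (10), $\|\operatorname{Cov}s\|_F\le\|\mathbb E\Gamma_s\|_F$. Thus $\|\mathbb E[tt^T]-I\|_F\lesssim\sqrt Kh+1$, and multiplying by $|k|\le\sqrt h$ gives the claim.

For the third, replacing $t_g^+$ by $t$ costs $O(|g|^4)$. Replacing $t$ by $Z$ costs $O\big(|g|^2(\|g\cdot s\|_2+\|k\cdot s\|_2)\big)$. This has norm $\lesssim h(\mathbb E|s|^2)^{1/2}\lesssim h\sqrt{1+Kh}\lesssim\varepsilon$. Finally,
$$\big|\mathbb E[(k\cdot Z)(g\cdot Z)^2]\big|=\Big|\int(k\cdot g')(g\cdot g')^2d\mu'\Big|\le\sqrt h\,|g|^3.\qquad∎$$

Since $\psi(u)=u-u^2+u^3+O(u^4)$, Lemma 3 with $k=g$ gives
$$\mathbb E\psi(u_g^+)\approx(g\cdot b+|g|^2)-|g|^2=g\cdot b .$$
This is the cancellation announced in the Introduction. By Eq. (9), the mean of Eq. (13) is $h^4b+\int g\,\mathbb E\psi(u_g^+)d\mu=0$. Eqs. (7) and (8) then give
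$$|b|\lesssim\varepsilon, \tag{22}$$
provided $|b|\le1$. Choose $c$ so small that Eq. (22) implies $|b|\le1/2$.

The proviso is removed by increasing the luminosity. For $L\ge1$, multiply $\mu$ by $L$, replace $g$ by $g/\sqrt L$, and replace $h$ by $h/L$. All hypotheses are preserved, so the mean $b_L$ never has its norm in $(1/2,1]$. It is continuous in $L$, by dominated convergence in the Poisson series. Moreover, Eq. (13) gives
$$s=-h^4t-\Delta t+\sum_e\big(u_e-\psi(u_e)\big)g_e,\qquad|s|\lesssim\big(h^4+\|\Delta\|+\sqrt h|Z|\big)|Z| .$$
Hence $b_L\to0$ as $L\to\infty$ at fixed $K$. Therefore $|b_1|\le1/2$, and Eq. (22) and Lemmas 1–3 hold without the proviso.

### 3.4 Proof of Theorem 1

Let $\delta=(1/2-\gamma)/2$ and $\tau=h^{1/2-\delta}$. One may assume $h$ small, by enlarging $C$. Outside a probability $O(h^q)$, the event $\Omega$ holds and
$$|a\cdot Z|\le h^{-\delta},\qquad|a\cdot(s-b)|\le\tau,\qquad\max_e|u_e|\le\tau,\qquad\|\Delta\|\le\tau .$$

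On the ball of radius $4h^{-\delta}$ around $t$, all the $u_e$ remain $O(\tau)$. The Hessian of $-\mathcal L$ is therefore $I+O(\tau)$ on this ball. The gradient of $\mathcal L$ at $t$ is $h^4t=O(h^{5/2})$. The concave function $\mathcal L$ thus has a unique maximum $\hat t$, with
$$|\hat t-t|\lesssim h^{5/2}. \tag{23}$$
By Eq. (22), $a\cdot\hat t=T_0+O(\varepsilon+\tau)$. The bound on the Hessian gives $T_{\rm W}=(1+O(\tau))\,a\cdot\hat t$.

Within a distance $3h^{-\delta}$ of $\hat t$, twice the drop of $\mathcal L$ is $1+O(\tau)$ times the squared distance to $\hat t$. By concavity the drop keeps increasing along each ray. The hyperplane $\alpha\cdot\theta=\alpha\cdot N$ lies at distance $|a\cdot\hat t|\le2h^{-\delta}$. Hence $T_{\rm LR}=(1+O(\tau))\,a\cdot\hat t$ as well.

Since $\tau h^{-\delta}=h^\gamma$, Eq. (5) follows. The Berry–Esseen bound for the Poisson sum $T_0$ is $C\int|a\cdot g|^3d\mu\le C\sqrt h$, which gives Eq. (6). ∎

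## 4 The sPlot with many species

### 4.1 The formalism

Each event now carries a control variable $x$, independent of $y$ within each species, with distributions $M_i$. The true yields are nonnegative. Fix a bin $B$ of $x$, and put
$$\nu_i=N_iM_i(B),\qquad\xi_e=1_{x_e\in B},\qquad\pi(y)=\nu\cdot f(y)/p(y).$$
Given the $y_e$, the $\xi_e$ are independent Bernoulli variables with means $\pi_e=\pi(y_e)$. The sPlot content $S=\sum_e\xi_ew_e$ is meant to estimate $\alpha\cdot\nu$.

Let $\bar w_B$ be the projection of $\pi\bar w$ on the span of the $f_i/p$ in $L^2(p\,dy)$. With primes denoting values at $y'$, define
$$\sigma_B^2=\int\big[\bar w^2\pi(1-\pi)+\bar w_B^2\big]p\,dy,$$
$$\beta=\frac12\iint\kappa(y,y')^2(\bar w-\bar w')(\pi-\pi')\,pp'\,dy\,dy' . \tag{24}$$
The corrected sWeights are
$$\boxed{\;w_e^c=w_e+\sum_{e'}\hat\kappa_{ee'}^2\,(w_e-w_{e'}),\qquad\hat\kappa_{ee'}=\frac{f(y_e)^TVf(y_{e'})}{\hat p(y_e)\hat p(y_{e'})}\;} \tag{25}$$
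and the corrected content is $S^c=\sum_e\xi_ew_e^c$.

**Theorem 2.** *Consider a sequence of models, vectors $\alpha$ and bins for which $\sigma_B/\bar\sigma$ is bounded away from zero. Fix $0<\delta\le1$.*

*(i) If $Kh^{3-\delta}\to0$, then $(S^c-\alpha\cdot\nu)/\sigma_B\to\mathcal N(0,1)$ in law.*

*(ii) If $Kh^{2-\delta}\to0$, then $(S-\alpha\cdot\nu+\beta)/\sigma_B\to\mathcal N(0,1)$ in law. Moreover $|\beta|\le\bar\sigma\sqrt{Kh}$, so that $\beta$ can be dropped if $Kh\to0$.*

*(iii) In both cases, the squared error bars $\sum_e\xi_ew_e^2$ and $\sum_e\xi_e(w_e^c)^2$ equal $\int\bar w^2\pi p\,dy+o_P(\sigma_B^2)$. This integral is at least $\sigma_B^2$.*

For fixed $K$, the conservative character of the error bars in (iii) is known [2, 3].

### 4.2 Proof of Theorem 2

Normalize $\bar\sigma=1$, so that $\bar w=a\cdot g$. The function $\pi$ is also linear in $g$. Put
$$\Pi=\int\pi gg^Td\mu,\qquad k=\pi g-\Pi g,\qquad v_0=\int(k\cdot g)\,g\,d\mu .$$
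Since $0\le\pi\le1$ and $0\preceq\Pi\preceq I$, one has $|k|\le|g|$. Also $\int gk^Td\mu=0$ and $\int kk^Td\mu=\int\pi^2gg^Td\mu-\Pi^2\preceq I$. Thus $k$ is admissible.

Expanding Eq. (24) gives $\beta=a\cdot v_0$, and Eq. (8) gives $|v_0|\le\sqrt{Kh}$. Below, $\simeq$ denotes equality up to $o_P(1)$. Under either hypothesis, $X\prec\varepsilon$ implies $X\simeq0$.

**Step 1: exact decomposition.** For this step only, let $t$ and $u_e$ refer to the true fit, and put
$$H=\sum_e\frac{g_eg_e^T}{(1+u_e)^2},\qquad A=\sum_e\frac{g_ek_e^T}{(1+u_e)^2}.$$
Then $w_e=H^{-1}a\cdot g_e/(1+u_e)$.

Eq. (2) gives $\sum_ew_ef(y_e)/\hat p(y_e)=\alpha$, hence $\alpha\cdot\nu=\sum_ew_e\pi_e/(1+u_e)$. Since $\sum_e\pi_eg_eg_e^T/(1+u_e)^2=H\Pi+A$, one obtains
$$S-\alpha\cdot\nu=\sum_ew_e(\xi_e-\pi_e)+\Pi a\cdot t+H^{-1}a\cdot At . \tag{26}$$
The matrix $(\hat\kappa_{ee'})$ is an orthogonal projection, so $\sum_{e'}\hat\kappa_{ee'}^2=\hat\kappa_{ee}$. By symmetry in $e$ and $e'$,
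$$S^c-S=\sum_e(w_e^c-w_e)(\xi_e-\pi_e)+H^{-1}a\cdot\sum_e\ell_eg_e, \tag{27}$$
$$\ell_e=\frac{k_e^TH^{-1}g_e-g_e^TH^{-1}AH^{-1}g_e}{(1+u_e)^3}.$$

On the event of Section 3.4, $\sum_e(w_e-\bar w_e)^2\lesssim\tau^2$. Since $\hat\kappa_{ee}\lesssim h$, one also has $\sum_e(w^c_e-w_e)^2\lesssim h^2$. The variance of $\sum_e\xi_e\bar w_e^2$ is at most $h$, and a projection reduces the norm. This proves (iii).

Conditioning on the $y_e$ shows that the first sum in Eq. (27) is $o_P(1)$, and that $w_e$ may be replaced by $\bar w_e$ in Eq. (26). By Eq. (23), one may return to the auxiliary $t$ and $H$, with $A=\sum_e\psi'(u_e)g_ek_e^T$. Indeed, the matrices change by $O(h^3)$ and act on vectors of length $O(h^{-3/2})$. Eqs. (12) and (16) give $\|A\|\prec\sqrt h$.

Lemma 2 and Eq. (22) give $\Pi a\cdot t\simeq\Pi a\cdot Z$. The centred Poisson sum
$$S_0=\sum_e\bar w_e(\xi_e-\pi_e)+\Pi a\cdot Z$$
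has variance $\sigma_B^2$, because $\bar w_B=\Pi a\cdot g$. Its jumps are at most $2\sqrt h$, so $S_0/\sigma_B\to\mathcal N(0,1)$. One has reached
$$S-\alpha\cdot\nu\simeq S_0+H^{-1}a\cdot At,\qquad S^c-S\simeq H^{-1}a\cdot\sum_e\ell_eg_e . \tag{28}$$

**Step 2: the correction.** Uniformly in $e$, one has $\ell_e=k_e\cdot g_e-\ell'_e+O_\prec(h|g_e|^2)$, where
$$\ell'_e=3u_e\,k_e\cdot g_e+k_e^T(H-I)g_e+g_e^TAg_e\prec\sqrt h\,|g_e|^2 .$$
Here $\sum_e|g_e|^4\lesssim Kh$. The vector $\sum_e(k_e\cdot g_e)g_e$ has mean $v_0$ and covariance at most $h^2I$. Since $|H^{-1}a-a|\prec\sqrt h$, it follows that
$$S^c-S\simeq H^{-1}a\cdot v_0-\sum_e\bar w_e\ell'_e .$$

To show that the last sum is negligible, let $\phi$ be any fixed function with $\|\phi\|_\mu\le h$. Then $\mathbb G\phi=O_P(h)$, and
$$\sum_e\phi_eu_e=t\cdot\!\int\!\phi g\,d\mu+t\cdot\mathbb G(\phi g)=O_P\big(h+\sqrt{Kh^3}\big).$$
Also $\sum_e|\phi_e|u_e^2\lesssim(\sum_e\phi_e^2)^{1/2}|t|\max_e|u_e|\simeq0$. Therefore
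$$\sum_e\phi_eu_e\simeq0,\qquad\sum_e\phi_e\psi'(u_e)\simeq\int\phi\,d\mu . \tag{29}$$
The choice $\phi=\bar w\,k\cdot g$ disposes of the first term of $\ell'_e$.

For the other two terms, put $Q_1=\int\bar w\,gg^Td\mu$ and $Q_2=\int\bar w\,gk^Td\mu$, and let $\hat Q_1,\hat Q_2$ be the corresponding sums over events. Eqs. (8) and (12) give
$$\|Q_i\|_F\le\sqrt h,\qquad\|\hat Q_i-Q_i\|_F\prec h .$$
The two terms contribute $\operatorname{tr}[(H-I)\hat Q_2]$ and $\operatorname{tr}[A\hat Q_1]$. Removing the hats costs $O_\prec(\sqrt{Kh^3})$. What is left is $o_P(1)$ by Eq. (29), applied to $\phi=g^TQ_2g$ and $\phi=k^TQ_1g$, whose integrals are $\operatorname{tr}Q_2$ and $0$. Hence
$$S^c-S\simeq H^{-1}a\cdot v_0 . \tag{30}$$

**Step 3: the mean of $At$.** Since $\psi'(u)=1-2u+3u^2+O(|u|^3)$, Lemma 3 gives
$$\mathbb E[\psi'(u_g^+)\,k\cdot t_g^+]\approx k\cdot b+k\cdot g-2\,k\cdot g .$$
The factor $2$ spoils the cancellation of Section 3.3. By Eqs. (9), (8) and (22),
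$$|\mathbb E[At]+v_0|\lesssim\varepsilon . \tag{31}$$

**Step 4: the fluctuation of $At$.** Put $v=At-\mathbb E[At]$, so that $|v|\prec\sqrt{Kh}$. Taylor's formula gives
$$D_gv=A'd_g+g\,\psi'(u_g^+)\,k\cdot t_g^++R'_g,\qquad A'=A+\sum_e\psi''(u_e)(k_e\cdot t)g_eg_e^T .$$
One has $\|A'\|\prec\sqrt h$. The remainder $R_g'$ has the same form as $R_g$, with $|\omega_e|\lesssim|k_e\cdot d_g|+|k_e\cdot t||g_e\cdot d_g|$. It therefore satisfies Eq. (15), up to powers of $1+\max_e|k_e\cdot t|\prec1$. It follows that
$$|D_gv|\prec\sqrt h|g|,\qquad\|\Gamma_v\|\prec h,\qquad\|\mathbb ED_gv\|_\mu^2\prec Kh^2+h . \tag{32}$$

The first two bounds are given by Lemma 1. For the third, write $d_g=g+D_gs$ and treat the four terms separately.

- Eqs. (9), (8) and (17), together with $\int gk^Td\mu=0$, give $\|\mathbb EA'\|_F^2\lesssim Kh^2+h$.
- The term $\mathbb E[A'D_gs]$ has squared norm at most $\mathbb E\|A'\|^2\,\mathbb E\operatorname{tr}\Gamma_s\prec Kh^2$.
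- The term containing $k\cdot t_g^+$ is covered by Eq. (17).
- The remainder has mean $O_\prec(\sqrt h|g|^2)$.

Next, expand
$$H^{-1}a=a-\Delta a+2\hat Q_1t+O_\prec(h),$$
$$\hat Q_1t=Q_1Z+Q_1b+Q_1(s-b)+(\hat Q_1-Q_1)t .$$
The last two vectors have mean squared length $\prec h^2$. For $Q_1(s-b)$ this follows from Lemma 2. The vector $(\hat Q_1-Q_1)t$ has mean $\int\bar w\,g\,\mathbb E[g\cdot d_g]\,d\mu$, of length $O(h)$ by Eq. (8). Its increment is $\bar w\,g\,u_g^++(\hat Q_1-Q_1)d_g$. By Eq. (10), its total variance is $\lesssim h^2+\mathbb E[\|\hat Q_1-Q_1\|_F^2\|\Gamma_t\|]\prec h^2$.

Since $h|v|\prec\varepsilon$, one obtains
$$H^{-1}a\cdot v\simeq(a+2Q_1b)\cdot v-\mathbb G\varphi\cdot v,\qquad\varphi=\bar w\,g-2Q_1g,\qquad\|\varphi\|_\mu\le3\sqrt h .$$
The first term is centred, with variance $\prec h$ by Eqs. (10) and (32). By Eq. (9), $\mathbb G\varphi\cdot v$ has mean $\int\varphi\cdot\mathbb ED_gv\,d\mu\prec\varepsilon$. Its increment is $\varphi\cdot v+\mathbb G\varphi\cdot D_gv+\varphi\cdot D_gv$, so its variance is $\prec h^2$ by Eqs. (10), (12) and (32). Thus $H^{-1}a\cdot v\simeq0$.

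**Conclusion.** With Eq. (31), Step 4 gives $H^{-1}a\cdot At\simeq-H^{-1}a\cdot v_0$. Eqs. (28) and (30) then yield $S^c-\alpha\cdot\nu\simeq S_0$, which proves (i). Finally $H^{-1}a\cdot v_0-\beta\prec\sqrt K\,h$, which proves (ii). ∎

### 4.3 Properties

**Normalization.** The summand in Eq. (25) is antisymmetric in $e$ and $e'$. Hence $\sum_ew_e^c=\sum_ew_e=\alpha\cdot\hat N$. The correction is linear in $\alpha$ and vanishes when all $w_e=1$. The corrected weights of an event therefore add up to one over the species, and species can still be merged by adding weights.

**Direction of the displacement.** One has $\beta=\alpha^T\bar V\mathcal C\nu$, where
$$\mathcal C=\frac12\iint\kappa(y,y')^2\Big(\frac fp-\frac{f'}{p'}\Big)\Big(\frac fp-\frac{f'}{p'}\Big)^Tpp'\,dy\,dy' .$$
This matrix is positive semidefinite, and $\mathcal CN=0$. Since $\kappa^2$ is a positive semidefinite kernel, one also has $\mathcal C\preceq h\bar V^{-1}$.

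In the range of Theorem 2(ii), the vector of sPlot contents is thus centred on $(I-\bar V\mathcal C)\nu$. A distribution common to all species is reproduced, whereas differences between species are damped.

**Absence of displacement.** The matrix $\mathcal C$ vanishes if and only if any two distinct points of the support of $\mu$ are orthogonal. These points are nonzero, because $N\cdot f/p=1$. By Eq. (7), they are orthogonal if and only if there are exactly $K$ of them. This is the generalized cut-and-count analysis of Appendix A.2.1 of [1], with as many slices as species. In every other model $\mathcal C\ne0$.

**Refitting in the bin.** If $M_i(B)\ge\vartheta>0$ for all $i$, then $\vartheta\le\pi\le1$. The events of the bin form a model of leverage at most $h/\vartheta^2$. For balanced models and fixed $\vartheta$, Theorem 1 shows that a separate fit in the bin remains valid for $K=o(n^{3/4})$.

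### 4.4 Implementation

The correction requires no new fit, no integration and no loop over pairs of events.

1. Perform the fit, and compute $V$, $\phi_e=f(y_e)/\hat p(y_e)$ and $w_e$.
2. Accumulate the matrix $W=\sum_ew_e\phi_e\phi_e^T$.
3. Fill the histograms with $w_e^c=(1+\phi_e^TV\phi_e)\,w_e-\phi_e^TVWV\phi_e$.

### 4.5 Illustrations: the thresholds are sharp

**Theorem 3.** *Let $0<\lambda<\infty$.*

*(a) There are models with $h=2K/n$ and $K/n^{3/4}\to\lambda$, and a merged yield, for which $T_{\rm W}$ and $T_{\rm LR}$ tend in law to $\mathcal N\big(-2\lambda^2/(3\sqrt{15}),\,1\big)$.*

*(b) There are models with $h=3K/(2n)$ and $K/n^{1/2}\to\lambda$, a merged yield, and a bin with $\sigma_B^2=3\bar\sigma^2/4$, for which $(S-\alpha\cdot\nu)/\sigma_B$ tends in law to $\mathcal N(-\lambda/6,\,1)$.*

Both examples consist of $J=K/2$ disjoint categories. Each category has three $y$-slices, its own signal and its own background. The vector $\alpha$ merges the $J$ signals.

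*Proof of (a).* On the three slices, let $p_0=(0.4,\,0.5,\,0.1)$ and $X=(-2,\,1,\,3)/\sqrt3$. The moments of $X$ under $p_0$ satisfy
$$\mu_1=\mu_3=0,\qquad\mu_2=1,\qquad\mu_5=\frac4{3\sqrt3}.$$
Take the shapes $p_0(1\pm X/2)$, with the plus sign for the signal, and the yields $m/2$ each. Then $n=mJ$, $h=4/m$, $\bar w=1/2+X$ and $\bar\sigma^2=5n/4$.

Call a category regular if its three counts lie within $m^{0.6}$ of their means. A category is irregular with probability smaller than any power of $1/m$. Since $J\asymp m^3$, all categories are regular with probability tending to one.

In a regular category with $j$ events, the fitted signal yield is $j/2+jz$. Here $z$ is the root near zero of $\sum_eX_e/(1+zX_e)=0$. Let $\eta_i$ be the sample mean of $X^i$ minus $\mu_i$, and let $\rho=\max_{i\le5}|\eta_i|$. Expanding the equation gives
$$z=\eta_1(1-\eta_2+\eta_2^2-\eta_2^3)+\eta_1^2\eta_3(1-3\eta_2)-\eta_1^3(\mu_4+\eta_4-4\mu_4\eta_2)+\mu_5\eta_1^4+O(\rho^5).$$
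Given $j$, and because $\mu_3=0$, the only monomials whose means are not $O(j^{-3})$ are
$$\eta_1\eta_2^2,\qquad\eta_1^2\eta_3,\qquad\eta_1^2\eta_2\eta_3,\qquad\eta_1^3\eta_4,\qquad\mu_5\eta_1^4 .$$
Up to $O(j^{-3})$, their means are $1,1,1,3,3$ times $\mu_5/j^2$. With their coefficients, they add up to $(1+1-3-3+3)\mu_5/j^2=-\mu_5/j^2$.

Let $Y=j(z-\eta_1)$ in a regular category, and $Y=0$ otherwise. Then $\mathbb EY=-\mu_5/m+O(m^{-3/2})$ and $\mathbb EY^2=O(1)$. Summing over the independent categories gives
$$\alpha\cdot(\hat N-N)=\bar\sigma T_0-(1+o(1))\frac{\mu_5K^2}{4n}+O_P(\sqrt J).$$
After division by $\bar\sigma$, this converges to the stated law.

When all categories are regular, $\max_e|u_e|$ and $\|\Delta\|$ tend to zero. The Hessian argument of Section 3.4 then gives the same limit for $T_{\rm W}$ and $T_{\rm LR}$. ∎

*Proof of (b).* Take the shapes $(\frac12,0,\frac12)$ and $(0,\frac12,\frac12)$, with yields $m$ each, so that $n=2mJ$. Let the bin contain the signal and no background. In one category,
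$$p=\big(\tfrac m2,\tfrac m2,m\big),\quad\bar w=\big(\tfrac32,-\tfrac12,\tfrac12\big),\quad\pi=\big(1,0,\tfrac12\big),\quad\bar w_B=\big(\tfrac54,-\tfrac14,\tfrac12\big).$$
One finds $h=3/(2m)$, and $\kappa^2=1/(4m^2)$ between distinct slices. Each category contributes $1/4$ to $\beta$, $9m/8$ to $\sigma_B^2$, and $3m/2$ to $\bar\sigma^2$. Thus $\beta/\sigma_B=K/(6\sqrt n)$, and Theorem 2(ii) applies with $\delta=1/2$. ∎

Taking for $B$ the whole range of $x$, part (a) also limits any weights which add up to the fitted yields. The exponent $3/4$ reached by Eq. (25) is therefore the best one compatible with this normalization.

## 5 Conclusion

For known shapes, unconstrained yields and leverage $O(K/n)$, the ordinary extended Likelihood fit can carry $o(n^{3/4})$ species with asymptotically exact errors. The sPlot derived from it is guaranteed to be centred only for $o(n^{1/2})$ species. Both limits are attained by simple examples. The weights of Eq. (25) are computed from the same fit, and they bring the sPlot to the exponent $3/4$.

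Two restrictions remain for the sPlot: Theorem 2 concerns bins carrying a fixed share of the variance, and it loses an arbitrarily small power of $h$. Fits with free shape parameters, or with many yields held at zero by a constraint, are not treated.
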